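\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\G{\mathbb G}
\newcommand\cG{\mathcal G}
\newcommand\eul{\mathrm e}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf 1}
\newcommand\OP{O_{\PP}}
\newcommand\asat{\alpha_{\mathrm{sat}}}
\newcommand\acond{\alpha_{\mathrm{cond}}}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}

\begin{document}

\title[The number of random $k$-NAESAT solutions]{For large $k$ the hypergraph determines the number of random $k$-NAESAT solutions up to a bounded factor throughout the satisfiable phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
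Fix a sufficiently large $k$. We prove that at every clause density below the satisfiability threshold, the unsigned hypergraph of a random $k$-NAESAT formula determines the number of solutions up to a factor that is bounded in probability. The formula for this number has the one-step replica symmetry breaking form, with an explicit logarithmic correction. As a consequence we find the order of the fluctuations of the logarithm of the number of solutions, uniformly through the condensation transition. With $n$ variables, $m$ clauses and $m_c$ the condensation point, the fluctuations are bounded for $m\le m_c+O(\sqrt n)$. In the rest of the satisfiable phase they are Gaussian, of order $(m-m_c)/\sqrt n$.
\hfill{\em MSC: 05C80, 60C05, 68Q87}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Two very different limit laws are known for the number $Z$ of solutions of a sparse random constraint satisfaction problem. In problems that are symmetric under permuting the values, such as graph colouring and not-all-equal satisfiability, $\log Z$ {\em superconcentrates}: it differs from $\log\E Z$ by a term that is bounded in probability~\cite{BCE,CKM}. Random 2-SAT has no such symmetry. For this problem Chatterjee, Coja-Oghlan, M\"uller, Riddlesden, Rolvien, Zakharov and Zhu~\cite{2SAT} proved that $\log Z$ is asymptotically Gaussian, with fluctuations of order $\sqrt n$.

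The superconcentration theorems end at the {\em condensation threshold}. Between this threshold and the satisfiability threshold $Z$ is exponentially smaller than its mean, and a few clusters of solutions are predicted to dominate~\cite{KMRSZ}. What becomes of superconcentration there? Does one limit law turn into the other, and if so, how?

We answer these questions for random $k$-NAESAT with large $k$. A formula consists of a hypergraph and a choice of signs. We show that the signs affect $\log Z$ by only a bounded amount throughout the satisfiable phase. Thus, superconcentration survives condensation once we condition on the hypergraph. The hypergraph contributes a Gaussian term, whose standard deviation grows linearly with the distance from the condensation point.

Let $H=(v_{a,i})_{a\in[m],i\in[k]}$ consist of independent uniformly random variables $v_{a,i}\in[n]$, and let $J_{a,i}\in\{\pm1\}$ be independent uniformly random signs. An assignment $\sigma\in\{\pm1\}^n$ is a {\em solution} of $\Phi=(H,J)$ if for each clause $a$ the $k$ numbers $J_{a,i}\sigma_{v_{a,i}}$ are not all equal. The number $Z$ of solutions satisfies
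\[\E[Z\mid H]=\E Z=2^n(1-2^{1-k})^m.\]
Let $\asat$ be the supremum of all $\alpha$ such that $\Phi$ is satisfiable with high probability (`w.h.p.') when $m=\lfloor\alpha n\rfloor$. The condensation threshold $\acond$ is the density up to which $\log Z=\log\E Z-o(n)$ w.h.p.~\cite{CKM}. We write $\OP(b_n)$ for a random variable whose ratio to $b_n$ is bounded in probability.

\subsection{The main results}
For a solution $\sigma$ let $N(\sigma)$ be the number of solutions within Hamming distance $n/k^2$ of $\sigma$. Define
\[Z_x=\sum_{\text{solutions }\sigma}N(\sigma)^{x-1}\quad(0\le x\le1),\qquad\Psi_x(H)=\frac1x\log\E[Z_x\mid H]\quad(0<x\le1).\]
Both thresholds lie in the range between
\[m_-=\lceil(2^{k-1}\log2-2)n\rceil\qquad\text{and}\qquad m_+=\lfloor(2^{k-1}\log2)n\rfloor.\]
In this range `within distance $n/k^2$' is w.h.p.\ an equivalence relation on the solutions (Lemma~\ref{lem_tame}). Its classes are the {\em clusters}, and $Z_x$ is the sum of the $x$-th powers of their sizes.

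\begin{theorem}\label{thm_main}
There is $k_0$ such that the following holds for all $k\ge k_0$ and all $m=m(n)$ with $\limsup m/n<\asat$. If $m\ge m_-$, then for large $n$ the function $x\mapsto\E\Psi_x(H)$ has a unique minimiser $x=x(n,m)\in(0,1]$, which is bounded away from zero. If $m<m_-$, set $x=1$. In either case
\begin{equation}\label{eq_main}
\log Z=\Psi_x(H)-\frac1x\log\big(1+(1-x)\sqrt n\big)+\OP(1).
\end{equation}
\end{theorem}

The first two terms on the right do not involve the signs. Their distribution yields the fluctuations of $\log Z$.

\begin{theorem}\label{thm_fluct}
For $k\ge k_0$ there is a sequence $m_c=m_c(n)\sim\acond n$ with the following property. Suppose that $\limsup m/n<\asat$ and let $\lambda=(m-m_c)/\sqrt n$.
\begin{enumerate}
\item[(i)] If $\lambda$ is bounded above, then $\log Z=\log\E Z+\OP(1)$.
\item[(ii)] If $\lambda\to\infty$, then
\[1-x=\Theta(\lambda/\sqrt n),\qquad\log\E Z-\E\Psi_x(H)=\Theta(\lambda^2),\qquad\Var\Psi_x(H)=\Theta(\lambda^2),\]
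and $(\log Z-\E\Psi_x(H))/\sqrt{\Var\Psi_x(H)}$ converges in distribution to a standard Gaussian.
\end{enumerate}
\end{theorem}

Hence, superconcentration ends precisely at $m_c+O(\sqrt n)$, and every order of fluctuations between $1$ and $\sqrt n$ occurs. The proof also describes the clusters, and it reaches into the scaling window of the satisfiability transition.

\begin{corollary}\label{cor_main}
Let $k\ge k_0$ and $m_-\le m\le m_+$.
\begin{enumerate}
\item[(i)] If $\limsup m/n\le\acond$, then w.h.p.\ every cluster has size $o(Z)$. If $\acond<\liminf m/n\le\limsup m/n<\asat$, then for each $\eps>0$ there is $R$ such that, with probability at least $1-\eps-o(1)$, the $R$ largest clusters contain at least $(1-\eps)Z$ solutions.
\item[(ii)] W.h.p.\ $\Phi$ is satisfiable if and only if $\E[Z_0\mid H]>1$.
\end{enumerate}
\end{corollary}

\section{Proof strategy}\label{sec_strategy}

The main difficulty is a lower bound on $Z$ that loses only a constant factor. Since the hypergraph causes fluctuations as large as $\exp(\Theta(\sqrt n))$, we condition on all of $H$ and run a second moment argument over the signs alone.

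From now on $k$ is a large constant and $m_-\le m\le m_+$, unless stated otherwise. Constants and asymptotic notation may depend on $k$. We abbreviate
\[\beta=2^{1-k},\quad p=1-\beta,\quad\zeta=\beta/p,\quad\delta=k^{-2},\quad u=2^{-k}n,\quad L=\log\E Z.\]
Note that $L\le n\log2-\beta m\le4u$.

\subsection{Conditioning on the hypergraph}
Let $\G$ be the multiplicative group $\{\pm1\}^k$ modulo a global sign, so that $|\G|=1/\beta$. Let $\iota_i\in\G$ be the class of the vector whose only negative entry is the $i$-th. For $S\subseteq[n]$ put
\[\partial_aS=\prod_{i:\,v_{a,i}\in S}\iota_i,\qquad\partial S=(\partial_aS)_{a\in[m]}\in\G^m.\]
We regard $J$ as a uniformly random element of $\G^m$ and identify an assignment $\sigma$ with the set of its negative coordinates. Then $\sigma$ is a solution iff the vector $\xi=J\cdot\partial\sigma$ has no entry equal to $1$. Given this event and given $H$, the vector $\xi$ has the uniform distribution $Q$ on $(\G\setminus\{1\})^m$. Under $Q$ each entry takes each of its values with probability $\zeta$. We write $Q[\,\cdot\,]$ for expectations, and $Q[f;\mathcal E]$ for the expectation of $f$ times the indicator of $\mathcal E$.

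Call $S$ {\em valid} for $\xi$ if $\xi_a\ne\partial_aS$ for all $a$. This means that flipping $S$ leads to another solution. Let
\[F(\xi)=F_H(\xi)=\log\big|\{S\text{ valid for }\xi:|S|\le\delta n\}\big|\in[0,n].\]
Then $\log N(\sigma)=F(J\cdot\partial\sigma)$. So $\eul^LQ(F\le s)$ is the conditional expectation, given $H$, of the number of solutions with $N(\sigma)\le\eul^s$.

\subsection{The conditional first moment is attained}
Our key proposition says that this expectation yields a lower bound on $Z$ as soon as it exceeds $\eul^s$ by a large constant factor.

\begin{proposition}\label{prop_lower}
For every $\eps>0$ there is $\omega\ge1$ such that for large $n$ the following holds with probability at least $1-\eps$. Every real $s$ with $\eul^LQ(F\le s)\ge\omega\eul^s$ satisfies $Z\ge\eul^s$.
\end{proposition}

The proof never evaluates $Q(F\le s)$. We expand the number of solutions with $F\le s$ in the characters of $\G^m$. Only characters that form a union of cycles of $H$ survive the sum over assignments. Although $F$ is not a local function of $\xi$, it is determined by a set of special clauses of density about $k\zeta$. Therefore, a character supported on $w$ clauses has a coefficient of size about $(k\zeta)^w$ at most. The square of this bound beats the number of cycles through $w$ clauses, which is roughly $(k^2/\zeta)^w$.

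\subsection{Tilting the cluster size}
To locate the best $s$, for $\theta\in[0,1]$ we define
\[\Lambda(\theta)=\Lambda(\theta;H)=\log Q[\eul^{-\theta F}],\qquad\nu_\theta(\xi)=\eul^{-\theta F(\xi)-\Lambda(\theta)}Q(\xi).\]
Thus $-\Lambda'(\theta)$ and $\Lambda''(\theta)$ are the mean and the variance of $F$ under $\nu_\theta$, and
\begin{equation}\label{eq_Psi}
\E[Z_{1-\theta}\mid H]=\eul^{L+\Lambda(\theta)}.
\end{equation}

\begin{proposition}\label{prop_local}
Uniformly in $\theta\in[0,1]$ we have $\E\Lambda''(\theta)=\Theta(n)$. Moreover, there are constants $C$ and $c(A)>0$, for $A>0$, such that w.h.p.\ for all $\theta\in[0,1]$ and all real $s$,
\begin{align*}
\nu_\theta(s-1<F\le s)&\le C/\sqrt n,\\
\nu_\theta(s-1<F\le s)&\ge c(A)/\sqrt n\qquad\text{if }\Lambda''(\theta)\le An\text{ and }|s+\Lambda'(\theta)|\le A\sqrt n.
\end{align*}
\end{proposition}

To prove this we take two independent samples from $\nu_\theta$. The variables that can move in either sample fall into small components. Each component can be swapped between the samples without changing their joint weight, which turns $F$ into a sum of conditionally independent terms.

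\subsection{The central limit theorem}
The same swaps show that two additional clauses rarely interact. This allows us to analyse the clause exposure martingale of $\Lambda(\theta;H)$.

\begin{proposition}\label{prop_clt}
Uniformly in $\theta\in[0,1]$ we have $\Var\Lambda(\theta)=\Theta(\theta^2n)$ and $\Var\Lambda'(\theta)=O(n)$. For any sequence $\theta=\theta(n)\in(0,1]$, the variable $(\Lambda(\theta)-\E\Lambda(\theta))/\sqrt{\Var\Lambda(\theta)}$ converges in distribution to a standard Gaussian. Finally, for large $n$, replacing $m$ by $m+1$ increases $\E\Lambda'(0)$ by an amount between $0$ and $\beta/8$.
\end{proposition}

\section{Discussion}

Achlioptas and Moore~\cite{AM} applied the second moment method to random $k$-NAESAT. Coja-Oghlan and Zdeborov\'a~\cite{CZ} identified condensation in the closely related hypergraph 2-colouring problem by counting solutions with a bound on their cluster size. Coja-Oghlan and Panagiotou~\cite{CP} counted solutions with atypically small clusters and obtained $\asat$ up to an error that vanishes as $k\to\infty$. Our truncation $F\le s$ comes from these two papers. Coja-Oghlan, Kapetanopoulos and M\"uller~\cite{CKM} determined $\acond$ for all $k\ge3$, as well as the limit law of $Z/\E Z$ at fixed densities below it. The existence of a limiting satisfiability threshold is the subject of recent work of Zakharov~\cite{Zakharov}.

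The closest earlier results concern the random {\em regular} model with large $k$, where the hypergraph has no local fluctuations. Ding, Sly and Sun~\cite{DSS1} found its satisfiability threshold, and Sly, Sun and Zhang~\cite{SSZ} found its free energy. Nam, Sly and Sohn~\cite{NSS} determined $Z$ up to a bounded factor in the condensed phase, including the logarithmic correction, and proved that boundedly many clusters dominate. Theorem~\ref{thm_main} and Corollary~\ref{cor_main}(i) are the counterparts for independent clauses, and Theorem~\ref{thm_main} also covers the approach to the critical point.

For irregular instances, the proof of the $k$-SAT threshold~\cite{DSS2} conditions on neighbourhoods of large fixed depth. He, Li and Yang~\cite{HLY} recently located the condensation threshold of $k$-SAT for large $k$, and proved that boundedly many clusters dominate at fixed offsets above it. At positive temperature, the M\'ezard--Parisi formula gives the leading order of the free energy in a broad class of diluted models~\cite{OpenAI,Panchenko}. The method of~\cite{2SAT} has also been applied to the Ising model~\cite{Ising}.

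The minimisation over $x$ is the prescription from physics~\cite{KMRSZ,Monasson}, and the logarithmic correction is familiar from the random energy model~\cite{BKL}. Several of our tools have precedents, too. Stopping sets come from coding theory~\cite{Di}, and their use here is a version of whitening~\cite{ART}. The idea that a distribution is close to uniform in $L^2$ when its non-uniform part lives on a sparse random set is due to Miller and Peres~\cite{MP}. Swapping components between two samples goes back to van den Berg~\cite{vdB}; see also~\cite{Sheffield}. The use of the clause exposure martingale follows~\cite{2SAT}.

We do not determine the limit law of the $\OP(1)$ term in~\eqref{eq_main}. Nor do we prove that $\E\Psi_x/n$ and $\Var\Psi_x/n$ converge, or express them through a distributional fixed point. The proof needs large $k$, and it relies on the invariance of a clause under negating all its literals.

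\subsection*{Organisation}
Section~\ref{sec_prelim} collects facts about stopping sets. Sections~\ref{sec_lower}, \ref{sec_local} and~\ref{sec_clt} prove Propositions~\ref{prop_lower}, \ref{prop_local} and~\ref{prop_clt}. Section~\ref{sec_final} derives the main results.

\section{Preliminaries and notation}\label{sec_prelim}

\subsection{Stopping sets}
For $T\subseteq[n]$ let $j_a(T)$ be the number of positions $i$ with $v_{a,i}\in T$, and say that $a$ {\em meets} $T$ if $j_a(T)>0$. Let $P_a(T)$ be the subgroup of $\G$ generated by the corresponding $\iota_i$. It contains $\partial_aS$ for every $S\subseteq T$.

Fix a pair $\xi,\xi'\in(\G\setminus\{1\})^m$. The following notions also apply to a single vector $\xi$, which we treat as the pair $(\xi,\xi)$.
\begin{itemize}
\item Clause $a$ is {\em $T$-active} if $\xi_a\in P_a(T)$ or $\xi'_a\in P_a(T)$. Join two variables of $T$ if they lie in a common $T$-active clause. The connected components of this graph are the {\em components} of $T$.
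\item Clause $a$ {\em blocks $v$ in $T$ under $\xi$} if $j_a(T)=1$, the position $i$ in question holds $v$, and $\xi_a=\iota_i$.
\item $T$ is a {\em stopping set} if none of its variables is blocked in $T$ both under $\xi$ and under $\xi'$.
\item $T$ is {\em anchored at} $V\subseteq[n]$ if it is a stopping set and each of its components intersects $V$.
\end{itemize}
These properties of $T$ depend only on the clauses that meet $T$. A variable that is not blocked in $T$ is not blocked in any superset of $T$. Hence, unions of stopping sets are stopping sets. Moreover, every set that is valid for $\xi$ or for $\xi'$ is a stopping set.

A {\em hull} is a stopping set $X$ with $|X|\le\delta n$ that is not properly contained in a stopping set of size at most $2\delta n$. A hull contains all stopping sets of size at most $\delta n$, so it is unique. It exists if no stopping set has size in $(\delta n,2\delta n]$. We write $K_V$ for the union of the components of the hull that intersect $V$. Events that mention $K_V$ include the existence of the hull.

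For a set $E$ of clauses let $V(E)$ be the set of their variables. For $K\subseteq[n]$ let $F^{K,E}(\xi)$ be the logarithm of the number of sets $S\subseteq[n]\setminus K$ with $|S|\le\delta n$ such that $\xi_a\ne\partial_aS$ for all $a\notin E$ that do not meet $K$. The map $S\mapsto S\setminus K$ shows that
\begin{equation}\label{eq_always}
F_H\le F_{H-E}\le F^{K,E}+|K|\log2.
\end{equation}

\begin{lemma}\label{lem_hull}
Suppose that $(\xi,\xi')$ has a hull $X$ in $H-E$. Let $V\supseteq V(E)$ and $K=K_V$.
\begin{enumerate}
\item[(i)] $K$ is anchored at $V$ in $H-E$.
\item[(ii)] $F^{K,E}(\xi)\le F_H(\xi)$, and likewise for $\xi'$.
\item[(iii)] If $E=\emptyset$, the valid sets of size at most $\delta n$ are precisely the sets $S\subseteq X$ whose intersection with every component of $X$ is valid.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) An $X$-active clause that meets $K$ does not meet $X\setminus K$, so it is $K$-active. Hence the components of $K$ are components of $X$. A clause that blocks $v$ in $K$ is $X$-active, so it also blocks $v$ in $X$.

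(ii) Let $S$ be counted by $F^{K,E}(\xi)$. A clause of $H-E$ that blocks some $v\in S\setminus X$ in $S\cup X$ under $\xi$ would not meet $K$ and would have $\xi_a=\partial_aS$. This is impossible. So $S\cup X$ is a stopping set of $H-E$, whence $S\subseteq X\setminus K$. In particular, $S$ avoids $V(E)$, and $\partial_aS=1\ne\xi_a$ for $a\in E$. If a clause $a\notin E$ met $K$ and had $\xi_a=\partial_aS$, it would be $X$-active and meet both $K$ and $X\setminus K$. Therefore $S$ is valid in $H$.

(iii) Valid sets of size at most $\delta n$ lie in $X$. Only $X$-active clauses can invalidate a subset of $X$, and each of them meets just one component.
\end{proof}

\subsection{First moment bounds}
In this subsection $\PP$ refers to $H$ together with two independent samples $\xi,\xi'$ from $Q$. The probability bounds hold whenever $|m/n-2^{k-1}\log2|\le3$. So they remain valid if $m$ changes by up to $\delta n$.

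Let $\kappa(T)$ be the sum of $j_a(T)-1$ over the $T$-active clauses. Then $T$ has at least $|T|-\kappa(T)$ components. Put $C_0=2\eul^{20}$.

\begin{lemma}\label{lem_first}
If $1\le t=|T|\le2\delta n$ and $h\ge0$, then
\[\PP[T\text{ is a stopping set of }(\xi,\xi'),\ \kappa(T)\ge h]\le(C_02^{-k})^t(k^2t/n)^h.\]
The probability that $T$ is a stopping set of $\xi$ and also of $\xi'$ is at most $(C_04^{-k})^t$.
\end{lemma}
\begin{proof}
Fix $T_1,T_2\subseteq T$. Let $b$ be the probability that a given clause blocks, in $T$, a variable of $T_1$ under $\xi$ or a variable of $T_2$ under $\xi'$. Then
\begin{equation}\label{eq_block}
mb\ge(|T_1|+|T_2|)\frac{km}n(1-t/n)^{k-1}\zeta(1-\zeta)\ge(|T_1|+|T_2|)(k\log2-2).
\end{equation}
A clause is $T$-active with $j_a(T)=j$ with probability $b_j\le2\zeta\binom kj(2t/n)^j$. Let $y=2\delta n/t\ge1$. Since $m\zeta\le n$,
\[m\sum_{j\ge2}b_jy^{j-1}\le\frac{2n}y\sum_{j\ge2}\frac{(4/k)^j}{j!}\le16t.\]
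As the clauses are independent,
\[\E[y^{\kappa(T)};\text{no such blocking clause}]\le\Big(1-b+\sum_{j\ge2}b_jy^{j-1}\Big)^m\le\eul^{20t}2^{-k(|T_1|+|T_2|)}.\]
For the first claim, sum over the $2^t$ partitions $T=T_1\cup T_2$ and use Markov's inequality. For the second, take $T_1=T_2=T$.
\end{proof}

\begin{corollary}\label{cor_anchor}
For every $V\subseteq[n]$,
\[\sum_{1\le|K|\le2\delta n}k^{|K|}\,\PP[K\text{ is anchored at }V\text{ for }(\xi,\xi')]\le2\big((1+k^22^{-k})^{|V|}-1\big).\]
\end{corollary}
\begin{proof}
An anchored set with $i\ge1$ variables in $V$ and $h$ variables outside has $\kappa\ge h$. By Lemma~\ref{lem_first} and the inequality $(i+h)^h/h!\le\eul^{i+h}$, such sets contribute at most
\[\binom{|V|}i\frac{n^h}{h!}(kC_02^{-k})^{i+h}\Big(\frac{k^2(i+h)}n\Big)^h\le\binom{|V|}i(k^22^{-k})^i2^{-h}.\qedhere\]
\end{proof}

Call $\xi$ {\em tame} if for every $T$ with $\delta^2n\le|T|\le2\delta n$, more than $|T|$ clauses block a variable in $T$. Call it {\em very tame} if more than $2|T|$ clauses do. A tame vector has a hull of size less than $\delta^2n$. It still has a hull after the deletion of any $\delta n$ or fewer clauses.

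\begin{lemma}\label{lem_tame}
We have $\PP[\xi\text{ is not very tame}]\le\eul^{-\delta^2n}$. Consequently, w.h.p.\ `within distance $\delta n$' is an equivalence relation on the solutions, and on each class all but $\delta^2n$ coordinates are constant.
\end{lemma}
\begin{proof}
By~\eqref{eq_block} and the exponential Markov inequality, the probability is at most
\[\sum_{\delta^2n\le t\le2\delta n}(\eul k^4)^t\exp\big(2t-(1-\eul^{-1})(k\log2-2)t\big)\le\eul^{-\delta^2n}.\]
Since $\eul^{L-\delta^2n}=o(1)$, w.h.p.\ $J\cdot\partial\sigma$ is tame for every solution $\sigma$. Then each solution within distance $2\delta n$ of $\sigma$ differs from $\sigma$ only on the hull of $J\cdot\partial\sigma$.
\end{proof}

\subsection{Typical hypergraphs}
Write $Q^2=Q\otimes Q$, $\nu_\theta^2=\nu_\theta\otimes\nu_\theta$ and $F'=F(\xi')$. A {\em switch} is a component of the hull of $(\xi,\xi')$ that consists of one variable and is valid for exactly one of $\xi,\xi'$.

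\begin{lemma}\label{lem_typical}
With probability $1-\eul^{-\Omega(n)}$ the hypergraph $H$ is {\em typical}, meaning that for all $\theta\in[0,1]$,
\begin{enumerate}
\item[\bf T1] $Q(\xi\text{ is not very tame})\le\eul^{-\delta^2n/2}$ and $Q[F]\le0.8u$,
\item[\bf T2] $\nu_\theta^2[\eul^{\theta(F+F')};\text{there is no hull}]\le\eul^{-u}$,
\item[\bf T3] $\nu_\theta^2(\text{there is a hull with at least }u/400\text{ switches})\ge1-\eul^{-u/20}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $v$ a {\em seed} of $\xi$ if $\{v\}$ is a stopping set of $\xi$. Each clause blocks at most one singleton, so the seeds are the empty bins of a balls and bins experiment. Their expected number is asymptotic to $n\eul^{-k\zeta m/n}$, and its ratio to $u$ tends to $1$ as $k$ grows. The Chernoff bounds apply by negative association~\cite{DR}. So there are at most $1.1u$ seeds with probability $1-\eul^{-\Omega(n)}$, and more than $u/100$ seeds with probability at least $1-\eul^{-0.9u}$.

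By Lemma~\ref{lem_first}, each of the following events has probability at most $\eul^{-3u}$.
\begin{itemize}
\item The pair has no hull. The bound is $\sum_{t>\delta n}(\eul k^2C_02^{-k})^t$.
\item At least $u/400$ variables are seeds of both vectors. The bound is $(400\eul C_02^{-k})^{u/400}$.
\item The components of the hull with more than one variable have total size $t\ge u/400$. Their union is a stopping set with $\kappa\ge t/2$, so the bound is $\sum_{t\ge u/400}(20\eul C_0k2^{-k/2})^t$.
\end{itemize}
By Markov's inequality, with probability $1-\eul^{-\Omega(n)}$ the conditional probabilities given $H$ of these three events, and of having at most $u/100$ seeds, exceed their bounds by a factor of at most $\eul^{u/100}$. Likewise, we may assume that the first part of {\bf T1} holds and that $Q(\text{more than }1.1u\text{ seeds})=o(1)$. Since a clause repeats a variable with probability $O(1/n)$, we may also assume that at most $u/400$ variables are repeated within a clause.

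A valid singleton is a seed. So Lemma~\ref{lem_hull}(iii) gives $Q[F]\le(1.1u+u/400)\log2+o(n)\le0.8u$. Jensen's inequality now yields $\eul^{-\Lambda(\theta)}\le\eul^{0.8u}$. This implies {\bf T2}, and also $\nu_\theta\le\eul^{0.8u}Q$. Finally, a seed of $\xi$ is a switch unless it is a seed of $\xi'$, lies in a larger component, or is repeated within a clause. This proves {\bf T3}.
\end{proof}

\section{Proof of Proposition~\ref{prop_lower}}\label{sec_lower}

\subsection{Cycles in the hypergraph}
The incidence multigraph of $H$ has one edge from $a$ to $v_{a,i}$ for each position $(a,i)$. For a set $E$ of clauses define
\begin{gather*}
r(E)=k|E|-|V(E)|,\qquad A(E)=\sum_{|K|\le\delta n}5^{|K|}Q(K\text{ is anchored at }V(E)\text{ in }H-E),\\
\Xi(E)=(3k\zeta)^{2|E|}\,8^{r(E)}A(E)^2.
\end{gather*}
The number $r(E)$ counts repeated occurrences of variables. We will use the following observation. If $d$ positions of $E$ are selected and each variable at a selected position occupies at least two of them, then $r(E)\ge d/2$.

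\begin{lemma}\label{lem_Xi}
For $1\le w\le\delta n$ and $i\in\{0,1\}$,
\[\E\sum_{|E|=w,\ r(E)\ge w+i}\Xi(E)\le2^{-w}(k^2w/n)^i.\]
\end{lemma}
\begin{proof}
If $K_1$ is anchored for $\xi$ and $K_2$ for $\xi'$, then $K=K_1\cup K_2$ is anchored for the pair. Each $K$ arises from at most $3^{|K|}$ pairs. So Corollary~\ref{cor_anchor}, applied to $H-E$, shows that the conditional expectation of $A(E)^2$ given the clauses in $E$ is at most $2(1+k^22^{-k})^{kw}\le3^w$.

Further, $r(E)$ is stochastically dominated by $\mathrm{Bin}(kw,kw/n)$. With $y=n/(k^2w)\ge1$ we get
\[\E[8^{r(E)};r(E)\ge w+i]\le y^{-w-i}(1+8ykw/n)^{kw}\le(k^2w/n)^{w+i}\eul^{8w}.\]
There are at most $(\eul m/w)^w$ sets $E$. The product of these bounds is $(27\eul^9k^4\zeta^2m/n)^w(k^2w/n)^i$, and $\zeta m/n\le1$.
\end{proof}

Fix an integer $\ell$, to be chosen in terms of $\eps$. Let $E_0$ be the set of clauses that lie on a cycle through at most $\ell$ clauses. Put $w_0=|E_0|$, $H^\circ=H-E_0$ and $F^\circ=F_{H^\circ}$. In this section $\OP(1)$ may depend on $\ell$, but not on $\omega$.

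The expected number of such cycles is bounded, so $w_0=\OP(1)$. The expected number of connected subgraphs of bounded size with two independent cycles is $O(1/n)$. Hence, we may assume that every variable lies in at most two clauses of $E_0$. We may also assume that $w_0\le\delta^2n$ and that $H$ is typical. Since $r(E_0)\ge w_0$, Lemma~\ref{lem_Xi} gives $A(E_0)=\OP(1)$.

\subsection{The weight function}
Suppose that some $s$ satisfies $\eul^LQ(F\le s)\ge\omega\eul^s$; otherwise there is nothing to prove. Take the largest such $s$. Then $s\ge0$, so $Q(F\le s)\ge\eul^{-4u}$. Maximality implies that
\begin{equation}\label{eq_ratio}
Q(F\le s+y)\le\eul^yQ(F\le s)\qquad(y\ge0).
\end{equation}

We first pass from $F$ to $F^\circ$. Let $t=\OP(1)$ be the least integer with $(2/5)^tA(E_0)\le1/4$. Suppose that $\xi$ is tame, that $F\le s$ and that $F^\circ>s+t$. Let $K=K_{V(E_0)}$, computed in $H^\circ$. By Lemma~\ref{lem_hull} and~\eqref{eq_always}, the set $K$ is anchored at $V(E_0)$, we have $F^{K,E_0}\le s$, and $|K|>t$. For a fixed $K$ the first two of these events depend on disjoint sets of clauses. Moreover, $Q(F^{K,E_0}\le s)\le2^{|K|}Q(F\le s)$ by~\eqref{eq_always} and~\eqref{eq_ratio}. Summing over $K$ and using {\bf T1}, we obtain
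\[Q(F\le s,\ F^\circ>s+t)\le\big((2/5)^tA(E_0)+o(1)\big)Q(F\le s).\]
Thus $Q(F^\circ\le s+t)\ge Q(F\le s)/2$.

Let $\omega^\circ=\omega\eul^{-t}/2$ and let $s^\circ\ge s+t$ be the largest number with $\eul^LQ(F^\circ\le s^\circ)\ge\omega^\circ\eul^{s^\circ}$. Let $\cG$ be the set of tame vectors on $H^\circ$ with $F^\circ\le s^\circ$, and let $q=Q(\cG)$. A very tame vector on $H$ is tame on $H^\circ$. So {\bf T1} and the maximality of $s^\circ$ give
\begin{equation}\label{eq_q}
q\ge\eul^{-4u}/4,\qquad Q(F^\circ\le s^\circ+y)\le2\eul^yq\quad(y\ge0).
\end{equation}
Define a probability density with respect to the uniform distribution on $\G^m$ by
\[g(\xi)=\frac{\ind\{(\xi_a)_{a\notin E_0}\in\cG\}}{q\,p^{m-w_0}}\prod_{a\in E_0}(1-\xi_{a,1}\xi_{a,2}\xi_{a,3}\xi_{a,4}).\]
It vanishes if some $\xi_a=1$. The parity factors will remove the contribution of the short cycles. With $M=2^{w_0}\eul^{-L}/q$ we have
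\begin{equation}\label{eq_M}
g\le2^nM,\qquad M\eul^{s^\circ}\le2^{w_0+1}/\omega^\circ=\OP(1)/\omega.
\end{equation}
Hence, the random variable $Y=2^{-n}\sum_\sigma g(J\cdot\partial\sigma)$ satisfies $Y\le MZ$ and $\E[Y\mid H]=1$.

A character $\chi=(\chi_a)_a$ of $\G^m$ selects an even number of positions of each clause and multiplies the corresponding signs. Its {\em support} is the set of clauses with a selected position, and $|\chi|$ is the size of the support. Call $\chi$ {\em cyclic} if each variable occupies an even number of selected positions. The average of $\chi(\partial S)$ over all $S\subseteq[n]$ is $1$ for cyclic $\chi$, and $0$ otherwise. Write $g=\sum_\chi\hat g(\chi)\chi$ and
\[\Gamma(S)=|\G|^{-m}\sum_\xi g(\xi)g(\xi\cdot\partial S)=\sum_\chi\hat g(\chi)^2\chi(\partial S)=\Gamma_\le(S)+\Gamma_>(S),\]
where $\Gamma_\le$ collects the terms with $|\chi|\le\delta n$. Call $S$ {\em balanced} if $n/4\le|S|\le3n/4$. With $\E_S$ denoting the average over $S\subseteq[n]$,
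\begin{equation}\label{eq_split}
\E[Y^2\mid H]=\E_S\Gamma=\E_S\Gamma_\le+\E_S[\Gamma_>;S\text{ balanced}]+\E_S[\Gamma-\Gamma_\le;S\text{ not balanced}].
\end{equation}
We bound the three terms in turn. Below, $o_\PP(1)$ denotes a function of $H$ that tends to zero in probability.

The first two bounds rest on the following invariance. For $T\subseteq[n]$ let
\[B_a(T)=P_a(T)\cup\{\iota_1,\dots,\iota_k\},\qquad\text{so that}\quad|B_a(T)|\le k+2^{j_a(T)}.\]
Partition $\G\setminus\{1\}$ into the {\em $T$-cells} of $a$, namely the singletons contained in $B_a(T)\setminus\{1\}$ and the set $\G\setminus B_a(T)$. {\em Moving $\xi_a$ within its $T$-cell changes neither any blocking relation nor the validity of any subset of $T$.}

\subsection{Characters of small support}

\begin{lemma}\label{lem_small}
$\displaystyle\E_S\Gamma_\le\le1+4\sum_{\ell<|E|\le\delta n,\ r(E)\ge|E|}\Xi(E)+o_\PP(1).$
\end{lemma}
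\begin{proof}
First let $\chi$ have support $E$, where $|E|\le\delta n$ and $E\cap E_0=\emptyset$. Then $\hat g(\chi)=Q[\chi\ind_\cG]/q$. Condition on the entries of $\xi$ in $H^\circ-E$. We may assume that they have an extension in $\cG$. Then they have a hull $X$ in $H^\circ-E$; let $K=K_{V(E)}$.

Whatever the entries on $E$ are, all valid sets of size at most $\delta n$ lie in $X$. Hence $\ind_\cG$ depends on each $\xi_a$, $a\in E$, only through its $X$-cell. The non-trivial character $\chi_a$ sums to zero over $\G$. So the absolute values of its sums over the $X$-cells add up to at most $2|B_a(X)|\le3k2^{j_a(X)}$. Furthermore, $\sum_{a\in E}j_a(X)\le|K|+r(E)$. Therefore, the conditional expectation of $\chi\ind_\cG$ has absolute value at most
\[(3k\zeta)^{|E|}2^{|K|+r(E)}.\]
By Lemma~\ref{lem_hull}, applied to $H^\circ$, the set $K$ is anchored at $V(E)$ and $F^{K,E}\le s^\circ$. For a fixed $K$ these two events are independent. The second has probability at most $2^{|K|+1}q$ by~\eqref{eq_always} and~\eqref{eq_q}. Thus,
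\begin{equation}\label{eq_coeff}
|\hat g(\chi)|\le2(3k\zeta)^{|E|}2^{r(E)}\sum_{|K|\le\delta n}4^{|K|}Q(K\text{ is anchored at }V(E)\text{ in }H^\circ-E).
\end{equation}

Now let $\chi$ have an arbitrary support $E$ of size at most $\delta n$. Then $\hat g(\chi)=0$ unless $\chi$ selects exactly the positions $1,2,3,4$ of each clause in $E\cap E_0$. In that case $|\hat g(\chi)|$ obeys~\eqref{eq_coeff} with $E\setminus E_0$ in place of $E$. At most $2|K|$ clauses of $E_0\setminus E$ meet $K$. With probability at least $(1-\zeta)^{2|K|}\ge(4/5)^{|K|}$ none of them blocks a variable in $K$, and then restoring them leaves $K$ anchored. Hence
\[|\hat g(\chi)|\le2(3k\zeta)^{|E\setminus E_0|}2^{r(E)}A(E).\]

The cyclic characters with support $E$ belong to the cycle space of the incidence multigraph of $E$, whose dimension is at most $r(E)$. Consider a cyclic $\chi\ne1$ with $\hat g(\chi)\ne0$. If $E\cap E_0=\emptyset$, then $E$ contains a cycle of $H^\circ$, so $|E|>\ell$; also $r(E)\ge|E|$. Otherwise $\chi$ selects at least $2|E|+2$ positions, so $r(E)>|E|$. Consequently,
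\[\E_S\Gamma_\le\le1+4\sum_{\ell<|E|\le\delta n,\ r(E)\ge|E|}\Xi(E)+4(3k\zeta)^{-2w_0}\sum_{|E|\le\delta n,\ r(E)>|E|}\Xi(E).\]
The last term is $\OP(1/n)$ by Lemma~\ref{lem_Xi}.
\end{proof}

\subsection{Characters of large support}

\begin{lemma}\label{lem_large}
$\E_S[|\Gamma_>|;S\text{ balanced}]=o_\PP(1)$.
\end{lemma}
\begin{proof}
Each vector in $\cG$ has a hull $U$ with $|U|<\delta^2n$. By the invariance, the vectors in $\cG$ with a given hull $U$ form a disjoint union of products of $U$-cells. This writes $g$ as a sum of non-negative product functions.

Consider two such functions $f=\prod_af_a$ and $f'=\prod_af_a'$. Let $\gamma$ be uniform on $\G$, and put
\[\mu_a=\E f_a(\gamma)\,\E f_a'(\gamma),\qquad c_a=\Cov\big(f_a(\gamma),f_a'(\gamma\cdot\partial_aS)\big).\]
The sum of $\hat f(\chi)\hat f'(\chi)\chi(\partial S)$ over the characters with support $E$ equals $\prod_{a\in E}c_a\prod_{a\notin E}\mu_a$. So the characters with $|\chi|>\delta n$ contribute at most $2^{-\delta n}\prod_a(\mu_a+2|c_a|)$ in absolute value. A clause in $E_0$ contributes a factor of $3$ to this product.

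For given $U,U'$ we sum this bound over {\em all} choices of cells. Write $B=B_a(U)$ and $B'=B_a(U')$. The indicator of the large cell is $1-\sum_{b\in B}\ind_{\{b\}}$. Hence, the absolute covariances of all pairs of cell indicators add up to at most
\[4\sum_{b\in B,\,b'\in B'}\big|\beta\ind\{bb'=\partial_aS\}-\beta^2\big|\le d_a:=4\beta|B|\ind\{\partial_aS\in BB'\}+4\beta^2|B||B'|.\]
The probabilities of the cells add up to $p$. Therefore
\begin{equation}\label{eq_large}
|\Gamma_>(S)|\le3^{w_0}q^{-2}\cdot2^{-\delta n}\sum_{|U|,|U'|<\delta^2n}\ \prod_{a\in[m]}(1+2p^{-2}d_a).
\end{equation}

Fix $U,U'$ and a balanced $S$, and average over $H$. We have $\E|B|^2\le2k^2+2(1+3\delta^2)^k\le3k^2$, and the same for $B'$. Suppose that $\partial_aS\in BB'$. Then after discarding two positions, the variables of $a$ lie either all in $S\cup U\cup U'$ or all in $([n]\setminus S)\cup U\cup U'$. This has probability at most $2k^2(3/4+2\delta^2)^{k-2}\le0.8^k$. By the Cauchy--Schwarz inequality, $2p^{-2}\E d_a\le0.9^k\beta$.

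The clauses are independent, $\beta m\le n$, and there are at most $\eul^{\delta n/10}$ pairs $U,U'$. So the factor after $3^{w_0}q^{-2}$ in~\eqref{eq_large} has mean at most $\eul^{-\delta n/2}$. As $q^{-2}\le16\eul^{8u}$, Markov's inequality completes the proof.
\end{proof}

\subsection{Unbalanced sets}

\begin{lemma}\label{lem_unbal}
$\E_S[\Gamma-\Gamma_\le;S\text{ not balanced}]\le2M\eul^{s^\circ}+o_\PP(1)$.
\end{lemma}
\begin{proof}
Since $|\hat g|\le1$, we have $|\Gamma_\le|\le(\eul m/(\beta\delta n))^{\delta n}\le\eul^{2n/k}$. A uniformly random $S$ is unbalanced with probability at most $2\eul^{-n/8}$. So $\Gamma_\le$ contributes $o(1)$.

The function $\Gamma$ is invariant under complementing $S$, so we consider $|S|<n/4$ and double the result. If $g(\xi)>0$, then at most $\eul^{s^\circ}$ sets $S$ with $|S|\le\delta n$ have $g(\xi\cdot\partial S)>0$. By~\eqref{eq_M}, sets of this size contribute at most $M\eul^{s^\circ}$.

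For $|S|=yn$ with $\delta<y<1/4$ we use $g\le2^{w_0}q^{-1}g_0$, where $g_0$ is the density of $Q$. Thus $\Gamma\le4^{w_0}q^{-2}\Gamma_0$, where $\Gamma_0$ is defined from $g_0$ and
\[\E\Gamma_0(S)=\Big(1+\frac{\beta(y^k+(1-y)^k)-\beta^2}{p^2}\Big)^m\le\exp\big(n(\eul^{-ky}\log2+5\beta)\big).\]
Let $h(y)=-y\log y-(1-y)\log(1-y)$. We claim that $h(y)+\eul^{-ky}\log2\le\log2-\delta$. For $y\le1/k$ this follows from $h(y)\le y(1+2\log k)$ and $\eul^{-ky}\le1-ky/2$. For $1/k\le y\le k^{-1/2}$ the left side is at most $h(k^{-1/2})+\eul^{-1}\log2$. For larger $y$ it is at most $h(1/4)+\eul^{-\sqrt k}$. This proves the claim.

Hence $\E_S[\Gamma_0;\delta n<|S|<n/4]$ has mean at most $\eul^{-\delta n/2}$, and Markov's inequality applies as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
Combining~\eqref{eq_split} with Lemmas~\ref{lem_Xi}--\ref{lem_unbal}, we obtain
\[\Var(Y\mid H)\le R_\ell+2M\eul^{s^\circ}+o_\PP(1),\qquad\text{where }R_\ell\ge0\text{ and }\E R_\ell\le2^{2-\ell}.\]
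Choose first $\ell$ and then $\omega$ sufficiently large. By~\eqref{eq_M} and Chebyshev's inequality, outside an event of probability at most $\eps$ we have $Y\ge1/2$ and $2M\eul^{s^\circ}\le1$. Then $Z\ge Y/M\ge\eul^{s^\circ}\ge\eul^s$.
\end{proof}

\section{Proof of Proposition~\ref{prop_local}}\label{sec_local}

Suppose that $(\xi,\xi')$ has a hull $X$. For a component $K$ let $G_K$ and $G_K'$ be the logarithms of the numbers of subsets of $K$ that are valid for $\xi$ and for $\xi'$. By Lemma~\ref{lem_hull}(iii),
\begin{equation}\label{eq_sum}
F=\sum_KG_K,\qquad F'=\sum_KG_K'.
\end{equation}
To {\em swap} $K$, exchange $\xi_a$ and $\xi_a'$ for all $X$-active clauses $a$ that meet $K$.

\begin{lemma}\label{lem_swap}
Swapping $K$ preserves the hull, its components and the weight $\nu_\theta^2(\xi,\xi')$. It exchanges the two families of valid subsets of $K$, and leaves those of the other components unchanged.
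\end{lemma}
\begin{proof}
Every clause that blocks a variable of $K$ in $X$, under either vector, is swapped. No clause that blocks a variable of $X\setminus K$ in $X$ is swapped. So $X$ remains a stopping set. If $X'\supseteq X$, then a clause that blocks a variable of $X'\setminus X$ in $X'$ does not meet $X$. Hence the stopping sets that contain $X$ do not change, and $X$ remains the hull. The set of $X$-active clauses does not change either. The validity of a subset of a component depends only on the $X$-active clauses that meet this component. Thus the valid families behave as claimed, and $F+F'$ is preserved by~\eqref{eq_sum}.
\end{proof}

\begin{lemma}\label{lem_peierls}
For every fixed $V$ with $|V|\le2k$ and every $\theta\in[0,1]$,
\[\E\,\nu_\theta^2\big[(k/4)^{|K_V|};K_V\ne\emptyset\big]\le k^42^{-k}.\]
\end{lemma}
\begin{proof}
Fix $K$. Lemma~\ref{lem_hull}, the independence of the clauses under $Q^2$, and~\eqref{eq_always} give
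\[\nu_\theta^2(K_V=K)\le Q^2(K\text{ is anchored at }V)\,Q\big[\eul^{-\theta F^{K,\emptyset}}\big]^2\eul^{-2\Lambda(\theta)}\le4^{|K|}Q^2(K\text{ is anchored at }V).\]
Now apply Corollary~\ref{cor_anchor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_local}]
Atypical hypergraphs contribute $o(1)$ to $\E\Lambda''(\theta)$, so let $H$ be typical. Swapping $K$ changes the sign of $G_K-G_K'$ and of no other such difference. Hence the cross terms cancel, and {\bf T2} yields
\[2\Lambda''(\theta)=\nu_\theta^2[(F-F')^2]=\nu_\theta^2\Big[\sum_K(G_K-G_K')^2\Big]+o(1)\le\sum_{v\in[n]}\nu_\theta^2\big[|K_{\{v\}}|\big]+o(1).\]
Thus $\E\Lambda''(\theta)=O(n)$ by Lemma~\ref{lem_peierls}.

Let $d=\lceil u/400\rceil$. On the event in {\bf T3}, which is invariant under swaps, condition on the pair $(\xi,\xi')$ up to swaps of the $d$ switches with the smallest labels. Off this event, condition on the whole pair. Let $\tilde F$ be the conditional expectation of $F$. By Lemma~\ref{lem_swap}, on the event in {\bf T3} the conditional distribution of $F-\tilde F$ is that of $(\mathrm{Bin}(d,1/2)-d/2)\log2$. This gives $\Lambda''(\theta)=\Omega(n)$ and the upper bound $C/\sqrt n$.

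If $\Lambda''(\theta)\le An$, then $|\tilde F+\Lambda'(\theta)|\le2\sqrt{An}$ with probability at least $3/4$, by Chebyshev's inequality. As $\log2<1$, the lower bound follows from the local limit theorem for the binomial distribution.
\end{proof}

\section{Proof of Proposition~\ref{prop_clt}}\label{sec_clt}

\subsection{Adding one or two clauses}
Let $\theta\in(0,1]$ and $W(H)=\Lambda(\theta;H)/\theta$. For $a\in[n]^k$ write $D_aW=W(H+a)-W(H)$. Here $a,a'$ are independent uniformly random clauses, and $\|\cdot\|_q$ is the $L^q$ norm with respect to $a$ alone. The hypergraph $H$ may have $m$, $m-1$ or $m-2$ clauses.

\begin{lemma}\label{lem_diff}
We have $D_aW\ge0$. For large $n$ and uniformly in $\theta$,
\[\E D_aW\le\beta/8,\qquad\E(D_aW)^4=O(1),\qquad\E(D_a\Lambda'(\theta))^2=O(1),\qquad\E\|D_aD_{a'}W\|_{4/3}^4=O(n^{-3}).\]
If $H$ is typical and $a$ consists of $k$ distinct isolated variables, then $D_aW\ge\beta-o(1)$.
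\end{lemma}
\begin{proof}
Given $\xi$ and $\gamma\in\G\setminus\{1\}$, let $\pi_a(\gamma)$ be the fraction of the valid sets $S$ of size at most $\delta n$ with $\partial_aS\ne\gamma$. Let $f_a(\xi)$ be the average of $\pi_a(\gamma)^{-\theta}$ over $\gamma$. Define $f_{aa'}$ in the same way for two clauses. Then $1\le f_a,f_{aa'}\le\eul^{\theta F}$ and
\[\theta D_aW=\log\nu_\theta[f_a],\qquad\theta D_aD_{a'}W=\log\frac{\nu_\theta[f_{aa'}]}{\nu_\theta[f_a]\nu_\theta[f_{a'}]}.\]
Since $|W|,|\Lambda'|\le n$, atypical $H$ contribute $\eul^{-\Omega(n)}$ to all the moments. For typical $H$ we introduce a second sample $\xi'$. By {\bf T2} and the inequality $\eul^{\theta y}-1\le\theta y\eul^{\theta y}$, pairs without a hull contribute $\eul^{-\Omega(n)}$ to the bounds below, uniformly in $\theta$. We omit these error terms.

Write $K_a$ and $K_{aa'}$ for the union of the components that meet $a$, respectively $a$ or $a'$. By Lemma~\ref{lem_hull}(iii), a uniformly random valid set of size at most $\delta n$ has independent intersections with the components. So $f_a$ depends only on the valid families in $K_a$. Moreover, $\pi_a(\gamma)\ge2^{-|K_a|}$, and $\pi_a(\gamma)=1$ unless $\gamma\in P_a(K_a)$. Using $y^\theta-1\le\theta y$ for $y\ge1$, we get
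\[D_aW\le\nu_\theta^2\big[\zeta2^{j_a(K_a)}2^{|K_a|};K_a\ne\emptyset\big].\]
Here $j_a(K_a)\le|K_a|$ unless $a$ repeats a variable, which has probability $O(1/n)$. The first two moment bounds follow from Jensen's inequality and Lemma~\ref{lem_peierls}. If $a$ consists of distinct isolated variables, these lie in the hull, and $f_a=p^{-\theta}$. This proves the last assertion.

Next,
\[D_a\Lambda'(\theta)=\frac{\nu_\theta^2[\partial_\theta f_a(\xi)-(F-F')f_a(\xi)]}{\nu_\theta[f_a]}.\]
A component that does not meet $a$ contributes nothing, because swapping it fixes $f_a(\xi)$ and changes the sign of its term in $F-F'$. Hence $|D_a\Lambda'(\theta)|\le2\nu_\theta^2[|K_a|2^{|K_a|}]$, and Lemma~\ref{lem_peierls} applies again.

Finally, since the numerator and the denominator in the formula for $\theta D_aD_{a'}W$ are at least one,
\[\theta|D_aD_{a'}W|\le\big|\nu_\theta^2[f_{aa'}(\xi)-f_a(\xi)f_{a'}(\xi')]\big|.\]
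If $a$ does not meet $K_{a'}$, then $f_{aa'}(\xi)=f_a(\xi)f_{a'}(\xi)$. Swapping all components of $K_{a'}$ shows that this event contributes zero. Otherwise both terms lie between $1$ and $4^{\theta|K_{aa'}|}$. Thus
\[|D_aD_{a'}W|\le\nu_\theta^2\big[4^{|K_{aa'}|};a\text{ meets }K_{a'}\big].\]
A given position of $a$ falls in $K_{a'}$ with probability $|K_{a'}|/n$. Forcing it to do so can only shrink $K_{aa'}$. Since $4^{4/3}\le7$, Jensen's inequality gives
\[\|D_aD_{a'}W\|_{4/3}^{4/3}\le\frac kn\,\E_a\,\nu_\theta^2\big[14^{|K_{aa'}|}\big].\]
Cube this inequality, and apply Jensen's inequality and Lemma~\ref{lem_peierls} once more.
\end{proof}

The Efron--Stein inequality and Lemma~\ref{lem_diff} give $\Var W=O(n)$ and $\Var\Lambda'(\theta)=O(n)$. As $\theta\to0$ we have $W\to\Lambda'(0)$. This limit gives the assertions of Proposition~\ref{prop_clt} at $\theta=0$, including the last one. It remains to prove that $\Var W=\Omega(n)$ and that $W$ is asymptotically normal.

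\subsection{The variance process}
Let $a_1,\dots,a_m$ be the clauses of $H$, and put
\[g_j(a)=\E[D_aW(H-a_j)\mid a_1,\dots,a_{j-1}].\]
The Doob martingale of $W$ has differences $X_j=g_j(a_j)-\E_ag_j(a)$ and conditional variances $V_j=\Var_ag_j(a)$. By Lemma~\ref{lem_diff}, $\E X_j^4=O(1)$.

\begin{lemma}\label{lem_varproc}
We have $\sum_j\E V_j=\Omega(n)$, and $\Var V_j=O(n^{-1/2})$ uniformly in $j$.
\end{lemma}
\begin{proof}
Let $j\ge m-\delta n/10$. W.h.p.\ a fraction $\Omega(1)$ of all $a$ consist of distinct variables that do not occur in $a_1,\dots,a_{j-1}$. The later clauses avoid such an $a$ with probability at least $0.9$. Also, w.h.p.\ the conditional probability that $H-a_j$ is atypical is $o(1)$. So Lemma~\ref{lem_diff} gives $g_j(a)\ge\beta/2$ for all these $a$. On the other hand, $\E_ag_j(a)\le\beta/4$ with probability at least $1/2$, by Markov's inequality. Hence $\E V_j=\Omega(1)$.

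For any $i<j$ define $g_{ij}$ like $g_j$, but with $H-a_i-a_j$ in place of $H-a_j$. Then $V_{ij}=\Var_ag_{ij}(a)$ does not depend on $a_i$. By H\"older's inequality,
\[|V_j-V_{ij}|=|\Cov_a(g_j-g_{ij},g_j+g_{ij})|\le2\|g_j-g_{ij}\|_{4/3}\|g_j+g_{ij}\|_4.\]
The function $g_j-g_{ij}$ is a conditional expectation of $D_aD_{a_i}W(H-a_i-a_j)$. Lemma~\ref{lem_diff} and the Jensen and Cauchy--Schwarz inequalities yield $\E(V_j-V_{ij})^2=O(n^{-3/2})$. The Efron--Stein inequality gives the second claim.
\end{proof}

Thus $\Var W=\sum_j\E V_j=\Theta(n)$. Moreover, $\sum_jV_j/\Var W\to1$ in probability, and $\sum_j\E X_j^4/(\Var W)^2\to0$. Under these two conditions the martingale central limit theorem~\cite[Corollary~3.1 and the subsequent remarks]{HH} states that $(W-\E W)/\sqrt{\Var W}$ converges to a standard Gaussian. This completes the proof of Proposition~\ref{prop_clt}.\qed

\section{Proofs of Theorems~\ref{thm_main} and~\ref{thm_fluct}}\label{sec_final}

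\subsection{The choice of $x$}
Define $\Sigma(\theta)=L+\Lambda(\theta)+(1-\theta)\Lambda'(\theta)$ and $\bar\Sigma=\E\Sigma$. By~\eqref{eq_Psi} and Proposition~\ref{prop_local},
\begin{equation}\label{eq_Sigma}
\frac{\mathrm d}{\mathrm d\theta}\E\Psi_{1-\theta}(H)=\frac{\bar\Sigma(\theta)}{(1-\theta)^2},\qquad\bar\Sigma'(\theta)=(1-\theta)\E\Lambda''(\theta)=\Theta((1-\theta)n).
\end{equation}
The hypothesis $\limsup m/n<\asat$ enters only through the following lemma. From here on, constants may also depend on the gap in this inequality.

\begin{lemma}\label{lem_sat}
If $\limsup m/n<\asat$, then $\bar\Sigma(1)=\Omega(n)$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ such that the formula with $\lceil\eta n\rceil$ further clauses is satisfiable w.h.p. Suppose that $\Sigma(1)=\log\E[Z_0\mid H]\le\beta\eta n/8$. Up to an event of probability $o(1)$, there are then at most $\eul^{\beta\eta n/4}$ clusters, each constant on all but $\delta^2n$ coordinates. A new clause destroys a given cluster with probability at least $\beta(1-\delta^2)^k\ge\beta/2$. So some cluster survives with probability at most $\eul^{-\beta\eta n/4}$. Therefore $\Sigma(1)>\beta\eta n/8$ w.h.p. Since $|\Sigma(1)|=O(n)$, the claim follows.
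\end{proof}

As $\Lambda$ is non-increasing and $|\Lambda'|\le n$, we have $\bar\Sigma(\theta)\ge\bar\Sigma(1)-(1-\theta)n$. Hence~\eqref{eq_Sigma} shows that the minimiser $x=1-\theta$ exists, is unique and is bounded away from zero. Specifically, $\theta=0$ if $\bar\Sigma(0)\ge0$, and otherwise $\theta$ is the root of $\bar\Sigma$. From now on $\theta$ denotes this value.

\subsection{The number of solutions}
\begin{proof}[Proof of Theorem~\ref{thm_main}]
The first moment bound gives $m\le m_+$ for large $n$. Assume first that $m\ge m_-$. Let $s_*=\Psi_x(H)-x^{-1}\log(1+\theta\sqrt n)$, so that
\[\eul^{L+\Lambda(\theta)}=(1+\theta\sqrt n)\,\eul^{xs_*}.\]
For every real $t$,
\begin{align}
\eul^LQ(F\le s_*+t)&=\eul^{s_*+\theta t}(1+\theta\sqrt n)\,\nu_\theta\big[\eul^{\theta(F-s_*-t)};F\le s_*+t\big],\label{eq_mass}\\
\eul^LQ[\eul^{-F};F>s_*+t]&=\eul^{-xt}(1+\theta\sqrt n)\,\nu_\theta\big[\eul^{-x(F-s_*-t)};F>s_*+t\big].\nonumber
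\end{align}
Sum the upper bound of Proposition~\ref{prop_local} over unit intervals, and note that the expectation in~\eqref{eq_mass} is also at most one. We find that w.h.p., for all $t$,
\begin{equation}\label{eq_upper}
\eul^LQ(F\le s_*+t)=O(\eul^{s_*+\theta t}),\qquad\eul^LQ[\eul^{-F};F>s_*+t]=O\big((\theta+n^{-1/2})\eul^{-xt}\big).
\end{equation}
The second quantity is the conditional mean of $\sum_\sigma N(\sigma)^{-1}\ind\{N(\sigma)>\eul^{s_*+t}\}$. By Lemma~\ref{lem_tame}, w.h.p.\ this sum is the number of clusters larger than $\eul^{s_*+t}$. So for large fixed $t$ there is no such cluster with probability close to one. The first bound and Markov's inequality then give $\log Z\le s_*+\OP(1)$.

For the lower bound, observe that $s_*+\Lambda'(\theta)=\Sigma(\theta)/x-O(\log n)$. Proposition~\ref{prop_clt} gives $\Sigma(\theta)=\bar\Sigma(\theta)+\OP(\sqrt n)$, and Proposition~\ref{prop_local} gives $\Lambda''(\theta)=\OP(n)$. Fix $\eps>0$. We claim that for some $c>0$, with probability at least $1-\eps$,
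\begin{equation}\label{eq_lower}
\eul^LQ(F\le s_*-t)\ge c\,\eul^{s_*-\theta t}=c\,\eul^{xt}\,\eul^{s_*-t}\qquad(0\le t\le\sqrt n).
\end{equation}
If $\theta>0$, then $s_*+\Lambda'(\theta)=\OP(\sqrt n)$. In~\eqref{eq_mass} we sum the lower bound of Proposition~\ref{prop_local} over the $\lfloor\sqrt n\rfloor$ unit intervals below $s_*-t$. This gives~\eqref{eq_lower}, because $n^{-1/2}\sum_{1\le j\le\sqrt n}\eul^{-\theta j}=\Omega(1/(1+\theta\sqrt n))$. If $\theta=0$, then $s_*+\Lambda'(0)\ge-\OP(\sqrt n)$. We use the $\lfloor\sqrt n\rfloor$ unit intervals below $\min\{s_*-t,-\Lambda'(0)\}$ instead.

Now choose a constant $t$ with $c\,\eul^{xt}\ge\omega$. Proposition~\ref{prop_lower} gives $Z\ge\eul^{s_*-t}$ with probability at least $1-2\eps$. This proves~\eqref{eq_main} for $m\ge m_-$.

At $m=m_-$ we have $L\ge3u$. So {\bf T1} gives $\bar\Sigma(0)=\Omega(n)$, whence $\bar\Sigma(1)=\Omega(n)$ and $x=1$. Thus $Z/\E Z$ is bounded away from zero in probability at $m_-$. This ratio is a martingale as clauses are added. By Markov's inequality, the probability that it is at most $\eps^2$ at a given $m<m_-$ and at least $\eps$ at $m_-$ is at most $\eps$. Hence $\log Z=\log\E Z+\OP(1)$ for $m<m_-$ as well.
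\end{proof}

\subsection{The fluctuations}
\begin{proof}[Proof of Theorem~\ref{thm_fluct}]
The case $m<m_-$ has just been settled. By Proposition~\ref{prop_clt}, each additional clause decreases $\bar\Sigma(0)=L+\E\Lambda'(0)$ by an amount between $\beta/2$ and $2\beta$. This quantity is $\Omega(n)$ at $m_-$, and at most $L=-\Omega(n)$ at $m_+$. Let $m_c$ be the last $m$ in this range at which it is non-negative. Then~\eqref{eq_Sigma} and Proposition~\ref{prop_clt} give
\[\theta=\Theta\big(\max\{m-m_c,0\}/n\big)+O(1/n),\qquad L-\E\Psi_x(H)=\Theta(n\theta^2),\qquad\Var\Psi_x(H)=\Theta(n\theta^2).\]
If $\lambda$ is bounded above, then $\theta\sqrt n=O(1)$, and (i) follows from~\eqref{eq_main}. If $\lambda\to\infty$, then the last two terms of~\eqref{eq_main} are $\OP(\log\lambda)$, and (ii) follows from Proposition~\ref{prop_clt}.

It remains to identify $m_c$. By~\cite[Theorem~1.1]{CKM}, for a $\mathrm{Po}(\alpha n)$ number of clauses, $n^{-1}\log Z$ converges in probability to $\log2+\alpha\log p$ if $\alpha<\acond$, and is w.h.p.\ smaller by a constant if $\alpha>\acond$. That theorem concerns simple hypergraphs, i.e., our model conditioned on an event of probability $\Omega(1)$.

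Suppose that $m_c/n\to\alpha'$ along a subsequence. By~\eqref{eq_Sigma}, $\bar\Sigma(1)\ge\bar\Sigma(0)+\Omega(n)$. So for some $\eta>0$ the conclusion of Lemma~\ref{lem_sat} holds for all $m_-\le m\le m_c+\eta n$, and with it everything above. Along the subsequence, w.h.p.\ $\log Z=L-o(n)$ at densities below $\alpha'$, and $\log Z=L-\Theta(n)$ at densities in $(\alpha',\alpha'+\eta)$. Hence $\alpha'=\acond$. In particular, $\acond<\asat$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
(i) Recall that $\log Z=s_*+\OP(1)$. If $\limsup m/n\le\acond$, then $\theta=o(1)$. By~\eqref{eq_upper}, for each fixed $t$ w.h.p.\ no cluster is larger than $\eul^{s_*-t}$. If $\liminf m/n>\acond$, then $\theta=\Omega(1)$. By~\eqref{eq_upper}, for large fixed $t$ the clusters of size at most $\eul^{s_*-t}$ contain at most $\eps Z$ solutions with probability at least $1-\eps/2$. The number of other clusters is at most $Z\eul^{t-s_*}=\OP(1)$.

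(ii) Let $\Delta=L+\Lambda(1)=\log\E[Z_0\mid H]$. By Proposition~\ref{prop_clt}, $|\Delta|\ge n^{1/3}$ w.h.p. If $\Delta\le-n^{1/3}$, then w.h.p.\ there is no cluster, by Markov's inequality and Lemma~\ref{lem_tame}. Suppose that $\Delta\ge n^{1/3}$. Since $\eul^{\Lambda(1)}\le\sum_{s=0}^n\eul^{1-s}Q(F\le s)$, some $s\ge0$ satisfies
\[\eul^LQ(F\le s)\ge\frac{\eul^{\Delta-1}}{n+1}\,\eul^s.\]
Proposition~\ref{prop_lower} then shows that $Z\ge1$ w.h.p.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} D.~Achlioptas, C.~Moore: Random $k$-SAT: two moments suffice to cross a sharp threshold. SIAM J.\ Comput.\ 36 (2006).
\bibitem{ART} D.~Achlioptas, F.~Ricci-Tersenghi: Random formulas have frozen variables. SIAM J.\ Comput.\ 39 (2009).
\bibitem{BCE} V.~Bapst, A.~Coja-Oghlan, C.~Efthymiou: Planting colourings silently. Combin.\ Probab.\ Comput.\ 26 (2017).
\bibitem{vdB} J.~van den Berg: A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Comm.\ Math.\ Phys.\ 152 (1993).
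\bibitem{BKL} A.~Bovier, I.~Kurkova, M.~L\"owe: Fluctuations of the free energy in the REM and the $p$-spin SK models. Ann.\ Probab.\ 30 (2002).
\bibitem{2SAT} A.~Chatterjee, A.~Coja-Oghlan, N.~M\"uller, C.~Riddlesden, M.~Rolvien, P.~Zakharov, H.~Zhu: The number of random 2-SAT solutions is asymptotically log-normal. arXiv:2405.03302.
\bibitem{Ising} A.~Coja-Oghlan, D.~Kaaser, M.~Rolvien, P.~Zakharov, K.~Zampetakis: Fluctuations of the Ising free energy on Erd\H os--R\'enyi graphs. arXiv:2601.08590.
\bibitem{CKM} A.~Coja-Oghlan, T.~Kapetanopoulos, N.~M\"uller: The replica symmetric phase of random constraint satisfaction problems. arXiv:1802.09311; Combin.\ Probab.\ Comput.\ 29 (2020).
\bibitem{CP} A.~Coja-Oghlan, K.~Panagiotou: Catching the $k$-NAESAT threshold. Proc.\ 44th STOC (2012).
\bibitem{CZ} A.~Coja-Oghlan, L.~Zdeborov\'a: The condensation transition in random hypergraph 2-coloring. Proc.\ 23rd SODA (2012).
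\bibitem{Di} C.~Di, D.~Proietti, E.~Telatar, T.~Richardson, R.~Urbanke: Finite-length analysis of low-density parity-check codes on the binary erasure channel. IEEE Trans.\ Inform.\ Theory 48 (2002).
\bibitem{DSS1} J.~Ding, A.~Sly, N.~Sun: Satisfiability threshold for random regular NAE-SAT. Comm.\ Math.\ Phys.\ 341 (2016).
\bibitem{DSS2} J.~Ding, A.~Sly, N.~Sun: Proof of the satisfiability conjecture for large $k$. Ann.\ of Math.\ 196 (2022).
\bibitem{DR} D.~Dubhashi, D.~Ranjan: Balls and bins: a study in negative dependence. Random Structures Algorithms 13 (1998).
\bibitem{HH} P.~Hall, C.~Heyde: Martingale limit theory and its application. Academic Press (1980).
\bibitem{HLY} K.~He, Z.~Li, K.~Yang: Condensation and counting in random $k$-SAT. arXiv:2612.43793.
\bibitem{KMRSZ} F.~Krzakala, A.~Montanari, F.~Ricci-Tersenghi, G.~Semerjian, L.~Zdeborov\'a: Gibbs states and the set of solutions of random constraint satisfaction problems. Proc.\ Natl.\ Acad.\ Sci.\ USA 104 (2007).
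\bibitem{MP} J.~Miller, Y.~Peres: Uniformity of the uncovered set of random walk and cutoff for lamplighter chains. Ann.\ Probab.\ 40 (2012).
\bibitem{Monasson} R.~Monasson: Structural glass transition and the entropy of the metastable states. Phys.\ Rev.\ Lett.\ 75 (1995).
\bibitem{NSS} D.~Nam, A.~Sly, Y.~Sohn: One-step replica symmetry breaking of random regular NAE-SAT I and II. Preprints (2020, 2021).
\bibitem{OpenAI} OpenAI: The M\'ezard--Parisi formula for diluted spin glasses. Preprint, github.com/openai/math (2026).
\bibitem{Panchenko} D.~Panchenko: The M\'ezard--Parisi formula. arXiv:2610.39545.
\bibitem{Sheffield} S.~Sheffield: Random surfaces. Ast\'erisque 304 (2005).
\bibitem{SSZ} A.~Sly, N.~Sun, Y.~Zhang: The number of solutions for random regular NAE-SAT. Probab.\ Theory Related Fields 182 (2022).
\bibitem{Zakharov} P.~Zakharov: Threshold existence for random NAE-$k$-SAT and random hypergraph 2-colourability. arXiv:2611.01338.
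\end{thebibliography}

\end{document}
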